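\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KS}{d_{\mathrm{KS}}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}\ }

\title[Archimedes Meets Minimum Distance]{Archimedes Meets Minimum Distance:\\
A Short Proof of Private Estimation\\ for H\"older Queries of the Floating Body}
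\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ben-Eliezer, Mikulincer and Zadik showed that, under very weak distributional
assumptions, every approximately H\"older statistic of the convex floating body can be
estimated with pure differential privacy from polynomially many samples. Their proof
constructs a set of typical datasets, analyzes a flattened Laplace mechanism on it, and
extends the mechanism to all inputs.

We give a short proof which uses none of these steps. It applies the exponential
mechanism once, to a finite set of answers, and scores an answer by the distance from the
data to the nearest admissible distribution consistent with it. The only theorem we import
is the Vapnik--Chervonenkis inequality for halfspaces. The resulting bound is also smaller:
for the Steiner point, the cost of privacy drops from order $d^{2.5}$ to order $d^{1.5}$.
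\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Quantiles describe a distribution without any assumption on its moments, which makes them
natural targets for private estimation in high dimensions. Fix $q\in(1/2,1)$. For a
distribution $P$ on $\RR^d$ and a direction $\theta\in\Sph$, let
\[
Q_\theta(P)=\inf\big\{y\in\RR: P(\{x:\langle x,\theta\rangle\le y\})\ge q\big\}
\]
be the $q$-quantile of the marginal of $P$ along $\theta$. These quantiles cut out the
\emph{floating body}
\[
F_q(P)=\{x\in\RR^d:\langle x,\theta\rangle\le Q_\theta(P)\text{ for all }\theta\in\Sph\}.
\]
The task is to estimate a statistic of $F_q(\cD)$ from $n$ independent samples of an
unknown $\cD$, subject to the following constraint. Here $d_H(X,X')$ counts the indices $i$
with $X_i\ne X_i'$.

\begin{definition}[$\eps$-DP, \cite{DMNS06}]\label{def:dp}
A randomized algorithm $\cA$ is \emph{$\eps$-differentially private} if
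$\PP(\cA(X)\in S)\le e^{\eps d_H(X,X')}\,\PP(\cA(X')\in S)$ for all datasets
$X,X'\in(\RR^d)^n$ and all measurable $S$.
\end{definition}

The main theorem of Ben-Eliezer, Mikulincer and Zadik \cite[Theorem 11]{BMZ22} solves this
task for all statistics that are locally H\"older in the quantiles, and the other
algorithms of their paper are derived from it. The purpose of the present paper is to give
a simpler proof of that theorem.

\subsection{Our Contributions}\leavevmode

\para{The assumptions.}
We work with the distributions considered in \cite{BMZ22}.

\begin{definition}\label{def:admis}
Let $R_{\max},R_{\min},r,L>0$. A distribution $P$ on $\RR^d$ is \emph{admissible}, written
$P\in A_q(R_{\max},R_{\min},r,L)$, if:
\begin{enumerate}
\item $|Q_\theta(P)|\le R_{\max}$ for all $\theta\in\Sph$.
\item $F_q(P)$ contains a Euclidean ball $B(c,R_{\min})$; that is,
$Q_\theta(P)-\langle c,\theta\rangle\ge R_{\min}$ for all $\theta\in\Sph$.\footnote{In
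\cite{BMZ22} this inequality is displayed with an absolute value, and is explained and used
as the containment of a ball.}
\item For all $\theta\in\Sph$, the marginal along $\theta$ has a density, which is at least
$L$ within distance $r$ of $Q_\theta(P)$.
\end{enumerate}
\end{definition}

The definition in \cite{BMZ22} has a fourth condition, a polynomial bound on the norms of
the samples. We do not need it.

\para{A short proof, with a smaller bound.}
In this informal statement the admissibility parameters and the H\"older constant are
fixed. Throughout, $\tilde O$ hides logarithmic factors in all parameters.

\begin{theorem}[informal]
An approximately $h$-H\"older statistic of the floating body, with values in $\RR^M$, can
be estimated to within $\alpha\le1$, with probability $0.9$, by an $\eps$-DP algorithm
which uses
\[
n=\tilde O\left(\frac{d}{\alpha^{2/h}}+\frac{M}{\eps\,\alpha^{1/h}}\right)
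\]
samples from an admissible distribution.
\end{theorem}

For statistics that depend on all directions, the second term in \cite{BMZ22} is
$d\,(M/(\eps\alpha))^{1/h}$. Our formal result is Theorem \ref{thm:main}, which holds for
every $\alpha>0$, and Corollary \ref{cor:bmz} deduces the bound of \cite{BMZ22} from it.

One qualification is needed. Read literally, the statement in \cite{BMZ22} also allows a
range of large $\alpha$ in which its bound can fail. This range is empty unless $h<1$ and
$\min\{r,R_{\min}\}>2$. Theorem \ref{thm:main} gives a corrected bound there, and Appendix
\ref{app:corner} shows that a correction is unavoidable.

\para{Private interior point.}
As an application, the Steiner point of the floating body can be estimated from
$\tilde O(d^2/\alpha^2+d^{1.5}/(\eps\alpha))$ samples. The second term in
\cite[Corollary 14]{BMZ22} is $d^{2.5}/(\eps\alpha)$.

\subsection{Comparison with Earlier Work}\leavevmode

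\para{The original proof.}
The argument of \cite{BMZ22} privatizes the plug-in estimator. It defines a typical set of
datasets by counting sample points near the empirical quantile, at every scale and in every
direction. It bounds the probability of this set using a lemma of \cite{TVZ20} and a net on
the sphere, and proves a sensitivity bound on the set. It then establishes the privacy of a
flattened Laplace mechanism, obtains its accuracy from incomplete Gamma integrals, and
invokes the Extension Lemma of \cite{BCSZ18}. Our proof has none of these steps. We retain
only the two ingredients of the \emph{non-private} analysis, which go back to Anderson and
Rademacher \cite{AR20}: the VC inequality, and a comparison of quantiles that we reprove as
Lemma \ref{lem:stable}.

We add one elementary fact, a bound on the range of the statistic (Lemma \ref{lem:range}).
The proof in \cite{BMZ22} needs such a bound too. It is obtained there by comparison with
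the all-zero dataset, which a merely local H\"older condition does not cover.

\para{Reductions from robustness.}
We know of no other written proof of the theorem. The closest later work is the
robustness-to-privacy reduction of Asi, Ullman and Zakynthinou \cite{AUZ23} and of Hopkins,
Kamath, Majid and Narayanan \cite{HKMN23}, built on the inverse sensitivity mechanism
\cite{AD20}. It offers another route to our rate: define the plug-in estimator on all
datasets, clip it to a bounded set, prove that it tolerates corruptions, and score an answer
by the number of corruptions needed to move the estimator near it. That route would need
the VC inequality and both of our lemmas, followed by the reduction and its proof. Our
algorithm is a close relative in which the intermediate estimator and the corrupted datasets
are gone. In particular, we never form the floating body of a dataset.

\para{Origins of the ingredients.}
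The exponential mechanism and its analysis are due to McSherry and Talwar \cite{MT07}.
Minimum distance estimation is due to Wolfowitz \cite{Wol57}, and its analysis through a
modulus of continuity to Donoho and Liu \cite{DL88}; see \cite{ZJS22} for the version with
halfspaces. Scores of Kolmogorov--Smirnov type appear in \cite{BLR08,WZ10}, and the
Kolmogorov--Smirnov distance to a family of distributions is used for private testing in
\cite{AW22}. Our algorithm can be viewed as private hypothesis selection
\cite{BKSW19,AAK21} among composite hypotheses. Ramsay, Jagannath and Chenouri \cite{RJC25}
combine the exponential mechanism with VC bounds to estimate depth-based medians. What we
contribute is the range bound, and the observation that these standard tools then give the
whole theorem directly.

\subsection{General Approach}
An empirical quantile can move arbitrarily far when one sample changes, and this is what
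the typical set of \cite{BMZ22} is designed to prevent. The empirical mass of a halfspace,
on the other hand, moves by at most $1/n$ on every dataset. We therefore access the data only
through masses of halfspaces, in two steps.
\begin{itemize}
\item[1.] Before seeing the data, cover the possible values of the statistic by a finite
net. Each net point stands for the admissible distributions whose statistic lies near it.
\item[2.] Select a net point at random, favoring those that stand for a distribution
which nearly agrees with the data on all halfspaces. Such a distribution nearly agrees with
$\cD$ as well, so it has nearly the same quantiles, and hence nearly the same statistic.
\end{itemize}

\subsection{Future Directions}
Like that of \cite{BMZ22}, our algorithm comes with no bound on its running time, since the
score is an infimum over a nonparametric class. It would be useful to find a tractable
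relaxation of this score. We also do not know whether the exponent $1.5$ for the Steiner
point is optimal.

\section{Preliminaries}

\subsection{Two Distances}
For distributions $P,P'$ on $\RR^d$ and a nonempty $A\subseteq\Sph$, set
\[
\delta_q(P,P';A)=\sup_{\theta\in A}|Q_\theta(P)-Q_\theta(P')|,\qquad
\KS(P,P')=\sup_{H}|P(H)-P'(H)|,
\]
where $H$ ranges over closed halfspaces. We write $\delta_q(P,P')$ when $A=\Sph$. Both
distances satisfy the triangle inequality. A dataset is identified with its empirical
distribution, so that
\begin{equation}\label{eq:sens}
\KS(X,X')\le d_H(X,X')/n\qquad\text{for all }X,X'\in(\RR^d)^n.
\end{equation}

\subsection{The VC Inequality}
Halfspaces in $\RR^d$ have VC dimension $d+1$, and for them the classical uniform
convergence theorem reads as follows.

\begin{proposition}[\cite{VC71,Tal94,LLS01}]\label{prop:vc}
There is an absolute constant $C_0$ with the following property. Let $\tau>0$ and
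$\beta\in(0,1)$, and let $X$ consist of $n\ge C_0\tau^{-2}(d+\log(2/\beta))$ independent
samples from any distribution $\cD$ on $\RR^d$. Then $\PP(\KS(X,\cD)>\tau)\le\beta/2$.
\end{proposition}

The original bound of \cite{VC71}, which is the form used in \cite{BMZ22}, loses a logarithmic
factor and suffices for all of our $\tilde O$ statements.

\section{A Meta Theorem for H\"older Queries}

\para{Approximate H\"older queries.}
A \emph{query} is a map $g$ from distributions on $\RR^d$ to $(\RR^M,\|\cdot\|_p)$, where
$p\in[1,\infty]$. The queries of \cite{BMZ22} are those of the form $g(P)=f(F_q(P))$, for a
function $f$ on convex bodies. (Values at degenerate floating bodies play no role.) The
following is their regularity condition, in the form given in \cite[Section 6]{BMZ22}.

\begin{definition}\label{def:holder}
Let $h\in(0,1]$ and $K>0$. A query $g$ is \emph{approximately $h$-H\"older}, with constant
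$K$ and with respect to $A\subseteq\Sph$, if
\[
\|g(P)-g(P')\|_p\le K\,\delta_q(P,P';A)^h
\]
whenever $\delta_q(P,P')\le R_{\min}/4$ and
$B(a,R_{\min}/2)\subseteq F_q(P)\subseteq B(0,R_{\max}+r)$ for some $a\in\RR^d$.
\end{definition}

\para{The main result.}
Let $\varphi$ be the standard normal density, let $z>0$ be its $q$-quantile, and put
$c_q=z\varphi(2z)$. This constant will appear only inside a logarithm.

\begin{theorem}\label{thm:main}
Let $g$ be approximately $h$-H\"older with constant $K$, with respect to any $A$. Let
$\alpha,\eps>0$ and $\beta\in(0,1)$, and set
\[
\rho=\min\Big\{r,\frac{R_{\min}}4\Big\},\qquad
\eta=\min\Big\{\frac12\Big(\frac\alpha K\Big)^{1/h},\,\rho\Big\},\qquad
\Lambda=1+\frac{16K\rho^hR_{\max}}{c_q\,h\,\alpha L\rho^2}.
\]
Suppose that, for a suitable absolute constant $C$,
\begin{equation}\label{eq:n}
n\ge C\left(\frac{d+\log(2/\beta)}{L^2\eta^2}
+\frac{M\log\Lambda+\log(2/\beta)}{\eps L\eta}\right).
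\end{equation}
Then there is an $\eps$-DP algorithm $\cA$ on $(\RR^d)^n$ such that, for every
$\cD\in A_q(R_{\max},R_{\min},r,L)$ and $X\sim\cD^{\otimes n}$,
\[
\PP\big(\|\cA(X)-g(\cD)\|_p\le\alpha\big)\ge1-\beta .
\]
\end{theorem}

\para{Recovering the original bound.}
Write $r_*=\min\{r,R_{\min}\}$ and $W=\min\{d,\log|A|\}+\log(1/\beta)$. As usual we take
$\beta\le1/2$, larger values being covered by $\beta=1/2$.

\begin{corollary}[{\cite[Theorem 11]{BMZ22}}]\label{cor:bmz}
If $(\alpha/K)^{1/h}\le r_*/2$, the conclusion of Theorem \ref{thm:main} holds for some
\begin{equation}\label{eq:bmz}
n=\tilde O\left(\frac{K^{2/h}(d+\log(4/\beta))}{\alpha^{2/h}L^2}
+\frac{W\,(KM\log(1/\beta))^{1/h}}{(\eps\alpha)^{1/h}L}
+\frac{W M^{1/h}}{(\eps r_*)^{1/h}L}\right).
\end{equation}
This remains true if $W$ is replaced by $1$ and the last term is deleted.
\end{corollary}

\begin{proof}
Since $r_*/4\le\rho$, we have $\eta=\frac12(\alpha/K)^{1/h}$, so the first terms of
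\eqref{eq:n} and \eqref{eq:bmz} agree up to a constant. Put $u=M\log(1/\beta)/\eps$. The
second term of \eqref{eq:n} is $\tilde O(u/(L\eta))$. Now $u\le1+u^{1/h}$, and
$L\eta\le Lr\le1$ by condition (3). Hence
\[
\frac{u}{L\eta}\le\frac1{L^2\eta^2}+\frac{u^{1/h}}{L\eta}.
\]
Up to a constant, the right side is at most the sum of the first two terms of
\eqref{eq:bmz} with $1$ in place of $W$. Finally, $W\ge\log2$.
\end{proof}

The hypothesis in \cite{BMZ22} is $\alpha<\min\{1,K\}r_*/2$. It implies
$(\alpha/K)^{1/h}\le r_*/2$ whenever $h=1$ or $r_*\le2$. In the remaining case
$(\alpha/K)^{1/h}>r_*/2$ we have $\eta\ge r_*/4$, and the same computation proves
\eqref{eq:bmz} with $(\alpha/K)^{1/h}$ replaced by $r_*/2$. Without this replacement
\eqref{eq:bmz} is false in general, as shown in Appendix \ref{app:corner}.

\section{Applications}

In this section $\cD$ is admissible, $\alpha<r_*/2$, and the success probability is $0.9$.
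Nothing here is used in the proof of Theorem \ref{thm:main}.

\para{Many quantiles.}
For $|A|=M$, the query $g(P)=(Q_\theta(P))_{\theta\in A}$ satisfies Definition
\ref{def:holder} with $p=\infty$ and $K=h=1$. Theorem \ref{thm:main} therefore recovers
\cite[Corollary 12]{BMZ22}.

\begin{corollary}
The $q$-quantiles of $\cD$ along any $M$ directions can all be estimated to within $\alpha$
by an $\eps$-DP algorithm using
$n=\tilde O\big(\frac{d}{\alpha^2L^2}+\frac{M}{\eps\alpha L}\big)$ samples.
\end{corollary}

\para{The Steiner point.}
A convex body $F$ has support function $\sigma_F(\theta)=\max_{x\in F}\langle x,\theta\rangle$
and Steiner point $S(F)=d\int_{\Sph}\theta\,\sigma_F(\theta)\,\mathrm d\theta$, where
$\mathrm d\theta$ is the uniform probability measure.

\begin{corollary}
Let $\kappa=(R_{\max}+r)/R_{\min}$. The point $S(F_q(\cD))$ can be estimated to within
Euclidean distance $\alpha$ by an $\eps$-DP algorithm using
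$n=\tilde O\big(\frac{\kappa^2d^2}{\alpha^2L^2}+\frac{\kappa\,d^{1.5}}{\eps\alpha L}\big)$
samples.
\end{corollary}

\begin{proof}
We recall why this query is approximately Lipschitz, following \cite{Bru18} and
\cite[Lemma 13]{BMZ22}. Let $P,P',a$ be as in Definition \ref{def:holder}, with floating
bodies $F,F'$, and put $b=2\delta_q(P,P')/R_{\min}\le1/2$. Since
$Q_\theta(P)-\langle a,\theta\rangle\ge R_{\min}/2$, replacing $P$ by $P'$ multiplies this
quantity by a factor in $[1-b,1+b]$. So
\[
(1-b)(F-a)\subseteq F'-a\subseteq(1+b)(F-a),
\]
and $|\sigma_F-\sigma_{F'}|\le2b(R_{\max}+r)=4\kappa\,\delta_q(P,P')$. For a unit vector $v$,
Cauchy--Schwarz gives $\int|\langle\theta,v\rangle|\,\mathrm d\theta\le d^{-1/2}$. Hence
$\|S(F)-S(F')\|_2\le4\kappa\sqrt d\,\delta_q(P,P')$. Apply Theorem \ref{thm:main} with
$h=1$, $M=d$ and $K=4\kappa\sqrt d$.
\end{proof}

\section{Proof of Main Result: Theorem \ref{thm:main}}

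Replacing $r$ by $\rho$ enlarges the admissible class, preserves the H\"older condition, and
leaves \eqref{eq:n} unchanged. So we assume that $r=\rho\le R_{\min}/4$. Write
$\cP=A_q(R_{\max},R_{\min},r,L)$, which we may take to be nonempty. For $P\in\cP$,
condition (1) with $\theta=x/\|x\|_2$ shows that $F_q(P)\subseteq B(0,R_{\max})$. Thus
$r\le R_{\min}\le R_{\max}$ by condition (2). Also $2Lr\le1$ by condition (3).

\para{Organization.}
Section \ref{sec:stable} shows that $g$ is stable in the distance $\KS$. Section
\ref{sec:range} iterates this along a line segment to bound the range of $g$. Section
\ref{sec:alg} defines and analyzes the algorithm.

\subsection{Stability of the Query}\label{sec:stable}

\begin{lemma}\label{lem:stable}
Let $P\in\cP$ and $0<\xi\le r$. Every distribution $P'$ with $\KS(P,P')<L\xi$ satisfies
$\|g(P)-g(P')\|_p\le K\xi^h$.
\end{lemma}

\begin{proof}
Fix $\theta\in\Sph$, put $Q=Q_\theta(P)$, and let $G,G'$ be the distribution functions of
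the marginals of $P,P'$ along $\theta$. By condition (3), $G(Q)=q$, $G(Q-\xi)\le q-L\xi$ and
$G(Q+\xi)\ge q+L\xi$. Since $|G-G'|<L\xi$ everywhere,
\[
G'(Q-\xi)<q<G'(Q+\xi),
\]
and so $|Q_\theta(P')-Q|\le\xi$. Thus
$\delta_q(P,P';A)\le\delta_q(P,P')\le\xi\le R_{\min}/4$. As
$B(c,R_{\min})\subseteq F_q(P)\subseteq B(0,R_{\max})$, Definition \ref{def:holder} applies.
\end{proof}

\subsection{The Range of the Query}\label{sec:range}

Let $\Gamma$ be the centered Gaussian with covariance $(R_{\max}/z)^2I_d$. Each of its
marginals has $q$-quantile $R_{\max}$, and has density at least $c_q/R_{\max}$ on
$[-2R_{\max},2R_{\max}]$.

\begin{lemma}\label{lem:range}
Every $P\in\cP$ satisfies
$\displaystyle\|g(P)-g(\Gamma)\|_p\le\Delta:=\frac{4R_{\max}}{c_qLr^2}\,Kr^h$.
\end{lemma}

\begin{proof}
For $\lambda\in[0,1]$ let $P_\lambda=(1-\lambda)P+\lambda\Gamma$, so that
$\KS(P_\lambda,P_\mu)\le|\lambda-\mu|$. The quantile of a mixture lies between the quantiles
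of its two components, so
\[
Q_\theta(P)\le Q_\theta(P_\lambda)\le R_{\max}\qquad\text{for all }\theta\in\Sph .
\]
Hence $P_\lambda$ inherits conditions (1) and (2) from $P$. For
$\lambda\ge\lambda_0:=Lr/2$, the Gaussian component supplies condition (3), with
$L':=\lambda_0c_q/R_{\max}$ in place of $L$. In particular $2L'r\le1$. Definition
\ref{def:holder} does not involve $L$, so Lemma \ref{lem:stable} applies to these
$P_\lambda$ with $L'$ in place of $L$.

Now go from $\lambda=0$ to $\lambda_0$ in one step, of length less than $Lr$. Continue to
$\lambda=1$ in $\lceil1/(L'r)\rceil$ equal steps, each of length less than $L'r$. By Lemma
\ref{lem:stable} with $\xi=r$, each step changes $g(P_\lambda)$ by at most $Kr^h$. The number
of steps is at most $2+1/(L'r)\le2/(L'r)=4R_{\max}/(c_qLr^2)$.
\end{proof}

\subsection{Putting it Together: The Algorithm and its Analysis}\label{sec:alg}

\begin{proof}[Proof of Theorem \ref{thm:main}]
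Put $\gamma=h\alpha/2$ and $\tau=L\eta/3$.

\para{The algorithm.}
Let $T$ be a maximal subset of $g(\cP)$ whose points are at pairwise distance more than
$\gamma$. By maximality, each point of $g(\cP)$ is within $\gamma$ of a point of $T$. The
$\|\cdot\|_p$-balls of radius $\gamma/2$ around the points of $T$ are disjoint, and by Lemma
\ref{lem:range} they lie in a ball of radius $\Delta+\gamma/2$. Comparing volumes gives
$|T|\le(1+2\Delta/\gamma)^M=\Lambda^M$. For a dataset $X$ and $t\in T$, define\footnote{The
score is a Borel function of $X$. An admissible $P$ gives no mass to hyperplanes, and hence
uniformly small mass to thin slabs. So $X\mapsto\KS(X,P)$ is continuous, and the infimum is
upper semicontinuous.}
\[
\score(X,t)=\inf\big\{\KS(X,P):\ P\in\cP,\ \|g(P)-t\|_p\le\gamma\big\}\in[0,1].
\]
On input $X$, the algorithm $\cA$ outputs $t\in T$ with probability proportional to the weight
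\[
\exp\Big(-\frac{\eps n}2\,\score(X,t)\Big).
\]

\para{Privacy.}
Let $X,X'$ be any two datasets. By \eqref{eq:sens} and the triangle inequality,
\[
|\score(X,t)-\score(X',t)|\le d_H(X,X')/n .
\]
So passing from $X$ to $X'$ changes each weight, and therefore also the sum of the weights,
by a factor of at most $e^{\eps d_H(X,X')/2}$. Each output probability thus changes by a
factor of at most $e^{\eps d_H(X,X')}$.

\para{Accuracy.}
Let $\cD\in\cP$. By Proposition \ref{prop:vc} and the first term of \eqref{eq:n}, we have
$\KS(X,\cD)\le\tau$ with probability at least $1-\beta/2$. Fix such an $X$. Some point of $T$
is within $\gamma$ of $g(\cD)$, and taking $P=\cD$ shows that its score is at most $\tau$.
Comparing weights with this point, and using the second term of \eqref{eq:n},
\[
\PP\big(\score(X,\cA(X))\ge2\tau\big)\le|T|\,e^{-\eps n\tau/2}
\le\Lambda^Me^{-\eps nL\eta/6}\le\beta/2 .
\]
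Suppose then that the output $t$ has score less than $2\tau$. This means that some
$P\in\cP$ satisfies $\|g(P)-t\|_p\le\gamma$ and $\KS(X,P)<2\tau$. Hence
$\KS(\cD,P)<3\tau=L\eta$, and Lemma \ref{lem:stable} gives
\[
\|t-g(\cD)\|_p\le\gamma+K\eta^h\le\Big(\frac h2+2^{-h}\Big)\alpha\le\alpha .
\]
The last step holds because $h/2+2^{-h}$ is convex in $h$ and equals $1$ at $h=0$ and $h=1$.
The two failure probabilities sum to at most $\beta$, and $C=\max\{9C_0,6\}$ suffices.
\end{proof}

\appendix

\section{On the Range of the Accuracy Parameter}\label{app:corner}

The proof in \cite[Section 6.5]{BMZ22} requires $n$ to be at least of order $d/(Lr_*)^2$.
This term is absorbed into \eqref{eq:bmz} when $(\alpha/K)^{1/h}=O(r_*)$, so a restriction of
the kind made in Corollary \ref{cor:bmz} is already implicit there. We check that no
algorithm can do without it.

\begin{proposition}
For $h=1/2$, the condition $\alpha<\min\{1,K\}r_*/2$ alone does not imply the sample
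complexity bound \eqref{eq:bmz}.
\end{proposition}

\begin{proof}
Take $d=M=K=1$, $q=3/4$, $A=\{-1,1\}$ and $\beta=1/10$. For $s\ge2$, let
\[
r=R_{\min}=s,\qquad R_{\max}=2s^2,\qquad L=\frac1{8s},\qquad
\alpha=\frac s4,\qquad\eps=s^{-2/3}.
\]
The condition on $\alpha$ holds, and the right side of \eqref{eq:bmz} is $\tilde O(s^{1/3})$
as $s\to\infty$.

Let $g(P)=s^{-1/2}\max F_q(P)=s^{-1/2}Q_1(P)$. This query is approximately
$\frac12$-H\"older with constant $1$, because $s^{-1/2}\delta\le\delta^{1/2}$ for
$0\le\delta\le s$. Let $\cD_\pm$ be uniform on the interval of length $8s$ centered at
$\pm s^2$. Both distributions are admissible and compactly supported, and
$g(\cD_+)-g(\cD_-)=2s^{3/2}>2\alpha$. So an accurate algorithm lands within $\alpha$ of
$g(\cD_+)$ with probability at least $0.9$ under $\cD_+$, and at most $0.1$ under $\cD_-$.
Any two datasets are at Hamming distance at most $n$, so $\eps$-DP forces
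$0.9\le0.1\,e^{\eps n}$. Therefore $n\ge s^{2/3}\log9$, which contradicts \eqref{eq:bmz} for
large $s$.
\end{proof}

\end{document}
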